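# Reversing Adverse Selection with Fair Lotteries: Optimal Exit Mechanisms under Opposed Interests and Linear State Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal often wants to shed exactly the agents who most want to stay. We solve this design problem, over any finite horizon, for a risk-neutral agent whose reward is linear in a private autoregressive state with bounded independent shocks. Interests are opposed: a higher state lowers the surplus from participation and from higher actions. Among all incentive compatible mechanisms, with arbitrary transfers, communication and randomization, an *account mechanism* is optimal for both surplus and profit. The agent buys a balance of future service. The principal spends it according to his reports, through fair lotteries that may end the relationship. The agent is indifferent among all reports and never gains by quitting.

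We then measure how far such mechanisms can reverse selection when the only decision is exit and the state is a centered random walk from zero with bounded steps. Let the expected tenure be a fraction $\theta$ of a long horizon. Under posted exit prices, asymptotically at least half of that tenure is spent in positive states. The least share over all mechanisms is $(2\pi+o(1))/\log(1/\theta)$ as $\theta\to0$.

## 1. Introduction

Subscriptions, insurance policies and service contracts are long-term relationships in which one party learns privately, and gradually, how much the relationship is worth to him. Their design determines both what is delivered and who is still a customer later on.

The standard tool for such problems is the first-order approach (Besanko, 1985; Kakade et al., 2013; Pavan et al., 2014; Eső and Szentes, 2017). One solves a relaxed problem and then verifies a monotonicity condition. The literature on stopping relies on similar monotonicity. Board (2007) sells options, Kruse and Strack (2015, 2019) implement cutoff rules by posted prices, and Yoon (2021) gives conditions under which the relaxed optimal stopping rule is implementable. In these results the principal's ranking of states agrees with the agent's.

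Much less is known when the verification fails. Battaglini and Lamba (2019) show that failure is common, solve a two-period example with three types, and propose monotone contracts as an approximation. Garrett et al. (2018) derive qualitative properties of optimal mechanisms without solving for them. Krasikov and Lamba (2021) solve a deterministic pricing problem with Poisson changes in valuation.

Zhang and Zhu (2023) make exit itself an object of design. Their agents may quit in any period against a posted *off-switch* payment, and they ask which exit regions are *switchable*, that is, can be induced by the principal. They motivate the question with a streaming service that would like its heaviest users to leave, and with an insurer that would like to lose its riskiest clients. They give conditions for implementing prescribed regions, and do not solve the principal's optimization problem.

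In both applications the agents whom the principal wants to lose value the relationship most, so the relaxed solution is monotone in the wrong direction. With one period this is the *non-responsiveness* of Guesnerie and Laffont (1984), and the principal should ignore the agent. The natural dynamic counterpart would be a deadline that ignores all reports. In this paper we solve the dynamic problem for linear rewards and linear state dynamics. Deadlines can be far from optimal, and over a long horizon selection can be reversed almost completely.

### 1.1. Summary of Main Results

The analysis rests on the agent's *exposure*, the expected sum of his current and future actions weighted by the persistence of the current state. Incentive compatibility forces exposure to be nondecreasing in the current shock. The principal would like it to decrease.

Theorem 1 shows that she should hold exposure constant in every shock, at every history. This leaves her free to use reports to choose *when* and *with what risk* the exposure is delivered. The agent does not care about these choices, so he supplies the information at no cost. The optimal mechanism is given by a recursion in two variables, the state and a balance. We need no smoothness in the state and no shape restriction on the distributions. When exit is the only decision, the optimum is a minimum-balance rule (Corollary 2).

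Theorem 2 quantifies the gain for a centered random walk. Posted off-switches, and more generally all monotone mechanisms, asymptotically spend at least half of the expected tenure in positive states. The best mechanism spends a share asymptotic to $2\pi/\log(1/\theta)$ there. Consequently, there are fixed environments in which the optimal surplus grows linearly in the horizon while that of every monotone mechanism stays bounded (Corollary 3).

Several ingredients have precedents.

- Promised marginal utility is the state variable of Kapička (2013).
- Undetectable deviations are used by Rahman (2024), building on Rochet (1987).
- Concavification is the ironing of Myerson (1981) and Toikka (2011), and our lattice arguments are in the style of Topkis (1998).
- Strausz (2006) shows that randomization can help in static problems with bunching.
- Chakraborty and Harbaugh (2010) obtain information by keeping a sender indifferent.
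- Budgets and accounts appear in Jackson and Sonnenschein (2007), Guo and Hörner (2015), Frankel (2016) and Mirrokni et al. (2016). There they discipline the agent's choices or record his utility, whereas here the principal spends the balance.

To our knowledge, the optimality theorem and the logarithmic law are new.

Sections 2 and 3 give the model and the design problem. Section 4 introduces account mechanisms, and Section 5 establishes their optimality. Section 6 studies the reversal of selection. Section 7 treats multiplicative shocks, strict incentives and many agents, and Section 8 concludes. Proofs are in the appendices.

## 2. Preliminaries and Setup

All functions are Borel measurable, and $x^+=\max\{x,0\}$. A function $f$ of two real variables has *decreasing differences* (DD) if
$$f(s',y')+f(s,y)\le f(s',y)+f(s,y')\qquad\text{whenever } s\le s',\ y\le y'.$$

### 2.1. State-Dynamic Model

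There is one agent, and the periods are $t=1,\dots,T$. At the start of period $t$ he privately observes a state $s_t$. The principal never observes it. The initial state has distribution function $F$ on a compact interval $S_1$, which may be a single point. Thereafter
$$s_{t+1}=\gamma_t s_t+\omega_{t+1},\qquad \gamma_t>0. \tag{1}$$
The variables $s_1,\omega_2,\dots,\omega_T$ are independent. The shock $\omega_t$ has an arbitrary law on a compact interval $\Omega_t$, with mean $\mu_t$. The state spaces are $S_{t+1}=\gamma_tS_t+\Omega_{t+1}$, and $\underline s_t=\min S_t$. We set $\gamma_T=1$ and $\omega_{T+1}=0$.

### 2.2. Reward Model

Let $e_t\in\{0,1\}$ indicate participation in period $t$. Exit is irreversible, so $1=e_0\ge e_1\ge\dots\ge e_T$. A participating agent takes an action $a_t$ in a nonempty compact set $A\subseteq[0,1]$. After exit we put $a_t=0$. The *pure exit problem* is the case $A=\{1\}$.

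The agent's payoff is $\sum_t s_ta_t-P$, where $P$ is his total payment. The total surplus of the two parties is $\sum_t e_tw_t(s_t,a_t)$. Each $w_t$ is bounded and is continuous in $a$. A common discount factor can be absorbed into $s_t$, $\gamma_t$ and $w_t$.

**Condition 1 (Opposed Interests).** Each $w_t(s,a)$ is nonincreasing in $s$ and has DD.

In the pure exit problem, Condition 1 says only that the flow surplus is nonincreasing in the state.

## 3. Problem Formulation

### 3.1. Mechanisms

The principal commits to an arbitrary protocol. It may exchange messages, randomize, offer menus of actions, make transfers, terminate the relationship, and let the agent quit against an off-switch payment. The agent's strategy is fully adaptive. In particular, he is not limited to comparing planned exit dates, as the agents of Zhang and Zhu (2023) are.

A *mechanism* is a protocol together with a strategy for the agent. It is *incentive compatible* (IC) if the strategy is optimal for every initial state in $S_1$.

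Collect all randomization by both parties in a seed $U$, independent of the states. Then $(e_t,a_t)$ is a function of $(s_1,\omega_2,\dots,\omega_t,U)$, and $P$ is a function of the whole path and $U$. We assume that $P$ is integrable for each $s_1$.

Let $V(s_1)$ be the agent's expected payoff and $Y(s_1)$ the expected surplus. For a weight $\lambda\in[0,1]$, the principal's problem is
$$\mathrm{OPT}=\sup\ \mathbb E[Y(s_1)-\lambda V(s_1)]\quad\text{over IC mechanisms with } V\ge0. \tag{2}$$
The objective is surplus when $\lambda=0$ and profit when $\lambda=1$.

### 3.2. Applications

In a subscription model, $s_t$ is the value of the service to the customer and $c(s_t)$ is the cost of serving him. Then $w(s)=s-c(s)$, and Condition 1 holds if cost rises at least as fast as value.

In an insurance model, $s_t$ is the client's willingness to pay per unit of coverage $a_t$, and $w(s,a)=(s-c(s))a$. The condition holds if expected claims and handling costs rise at least as fast as willingness to pay.

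### 3.3. A Necessary Condition

Define $X_{T+1}=0$ and
$$X_t=a_t+\gamma_tX_{t+1}=\sum_{k\ge t}\gamma_t\cdots\gamma_{k-1}\,a_k .$$
The *exposure* $Q_t=Q_t(s_1,\omega_2,\dots,\omega_t)$ is the expectation of $X_t$ over the later shocks and the seed.

**Lemma 1.** *Every IC mechanism satisfies the following.*

*(i) $Q_1$ is nondecreasing, and $V(s)=V(\underline s_1)+\int_{\underline s_1}^sQ_1(x)\,dx$.*

*(ii) Fix $s_1$ and $t\ge2$. Let $\omega_t'$ be an independent copy of $\omega_t$, and let $Q_t'$ be $Q_t$ evaluated with $\omega'_t$ in place of $\omega_t$. Then $(\omega_t-\omega_t')(Q_t-Q_t')\ge0$ almost surely.*

These are the only incentive constraints that our upper bound uses. In the pure exit problem they rule out dismissing high states with certainty while keeping low states. They say nothing about how a given exposure is spread over time and across random outcomes.

## 4. Account Mechanisms

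### 4.1. Conservation of the Balance

Put $\bar q_{T+1}=0$ and $\bar q_t=\max A+\gamma_t\bar q_{t+1}$. A period-$t$ *decision* is either exit or a pair consisting of an action and a new balance. The set of decisions and the *size* of each decision are
$$D_t=\{\mathrm{exit}\}\cup\big(A\times[0,\bar q_{t+1}]\big),\qquad b_t(\mathrm{exit})=0,\quad b_t(a,q')=a+\gamma_tq'.$$
A lottery $\nu$ on $D_t$ is *fair at* $q\in[0,\bar q_t]$ if $\int b_t\,d\nu=q$.

**Definition 1 (Account Mechanism).** At entry the agent acquires a balance $q_1\in[0,\bar q_1]$. Each period $t$ then proceeds as follows.

1. The agent reports a state in $S_t$.
2. The principal draws a decision $d$ from a lottery that is fair at $q_t$. The lottery may depend on the report and the history.
3. If $d=\mathrm{exit}$, the relationship ends without payment. If $d=(a,q')$, then $a_t=a$, $q_{t+1}=q'$, and the agent pays $\mu_{t+1}q'$.

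The agent may quit at any moment. His off-switch payment is $\underline s_t$ times his current balance, which is $q_t$ before the draw and $b_t(d)$ after it. $\triangle$

**Lemma 2.** *Consider an account mechanism at any period-$t$ history with true state $s$ and balance $q$. Every continuation strategy that never quits gives $X_t$ the expectation $q$ and gives the agent the expected payoff $sq$. No strategy gives him more.*

Thus reporting truthfully and never quitting is optimal after every history, including histories with earlier lies. We take this to be the agent's strategy. If states are nonnegative, a zero off-switch works equally well. If shocks are centered, no payment is made on the equilibrium path after entry.

### 4.2. The Ironing Recursion

Put $J_{T+1}=0$ and define backwards
$$H_t(s,q')=\mathbb E\,J_{t+1}(\gamma_ts+\omega_{t+1},q'),$$
$$R_t(s,\mathrm{exit})=0,\qquad R_t(s,(a,q'))=w_t(s,a)+H_t(s,q'),$$
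$$J_t(s,q)=\max\Big\{\int R_t(s,\cdot)\,d\nu:\ \nu\text{ is fair at }q\Big\}. \tag{3}$$

**Lemma 3.** *Under Condition 1, each $J_t$ is bounded, is concave and continuous in $q$, is nonincreasing in $s$, and has DD. The maximum in (3) is attained by a measurable rule $\nu_t^*(s,q)$.*

The important property is DD. It says that balance is worth less to the principal in higher states. The lemma shows that this survives the choice of actions, the exit option and ironing in every period.

## 5. Optimal Mechanisms

**Theorem 1.** *Let the state follow (1) and let Condition 1 hold.*

*(i) Every IC mechanism satisfies $Y(s_1)\le J_1(s_1,Q_1(s_1))$ for all $s_1$. Equality holds for the account mechanism with lotteries $\nu^*$ and any initial balance.*

*(ii) The value of (2) is*
$$\mathrm{OPT}=\max_{q(\cdot)}\ \int_{S_1}J_1(s,q(s))\,dF(s)-\lambda\int_{S_1}(1-F(s))\,q(s)\,ds, \tag{4}$$
*where the maximum is over nondecreasing $q:S_1\to[0,\bar q_1]$. If $q^*$ is a maximizer, it is optimal to offer each balance $q^*(s)$ at the price $sq^*(s)-\int_{\underline s_1}^sq^*(x)\,dx$ and then run the account mechanism with lotteries $\nu^*$.*

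*(iii) If $\lambda=0$, then $q^*$ can be taken constant.*

Theorem 1 reduces the dynamic problem to the recursion (3) and the static screening problem (4). Since (2) includes protocols that forbid quitting, the right to quit against the off-switch of Definition 1 costs the principal nothing. With $T=1$, $A=\{1\}$ and $\lambda=0$, we recover static pooling.

When the opposition is strict, constant exposure is also necessary for optimality.

**Corollary 1.** *Suppose that $w_t(s,a)+\varepsilon sa$ satisfies Condition 1 for some $\varepsilon>0$. Then every optimal mechanism has $Q_t=Q_t'$ almost surely, for all $t\ge2$.*

In the pure exit problem the optimal lotteries are explicit. For $b\in[1,\bar q_t]$ write $R_t[s,b]=w_t(s)+H_t(s,(b-1)/\gamma_t)$. Let $\ell_t(s)$ maximize $R_t[s,b]/b$, the surplus per unit of balance.

**Corollary 2 (Minimum-Balance Rule).** *In the pure exit problem under Condition 1, the following lotteries are optimal.*

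- *If $q_t\ge\ell_t(s_t)$, the agent stays and $q_{t+1}=(q_t-1)/\gamma_t$.*
- *Otherwise, with probability $q_t/\ell_t(s_t)$ his balance is first raised to $\ell_t(s_t)$ and he stays as above. With the remaining probability he exits.*

*Suppose in addition that $\gamma_t=1$, $\mu_t=0$ and $w_t=w$ for all $t$, where $w$ is concave or convex on $\mathbb R$. Then an optimal mechanism ignores all reports after the sale of the initial balance.*

For a centered random walk with a time-invariant surplus, later reports therefore matter only if the surplus is neither concave nor convex. They can already matter with three periods.

**Example 1.** Let $T=3$, $A=\{1\}$, $\lambda=0$, $s_1=0$ and $\gamma_t=1$. The shocks are $\pm1$ with equal probability, and $w(s)=-\operatorname{sign}(s)$. Every deadline has surplus zero.

Now keep the agent in period 1 and ask for $s_2$. After the report $-1$, keep him for period 2 only. After the report $+1$, toss a fair coin between immediate exit and staying through period 3. Either report gives the agent $s_2$ in expectation. The surplus is
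$$\tfrac12\cdot1+\tfrac12\cdot\tfrac12\cdot\big(-1-\tfrac12\big)=\tfrac18 .$$
The lottery shifts the costly agent's tenure to a date at which he may have become less costly. $\triangle$

## 6. Switchability against the Agent's Ranking

Throughout this section $A=\{1\}$, $s_1=0$ and $\gamma_t=1$. The shocks are i.i.d., bounded, centered and nondegenerate, with a law that does not depend on $T$. Let $\tau=\sum_te_t$ be the agent's tenure. The *adverse share* of a mechanism is
$$\frac{\mathbb E\sum_te_t\mathbf 1\{s_t>0\}}{\mathbb E\,\tau}.$$

### 6.1. Posted Off-Switches

A mechanism is *monotone* if, for every $t$, the probability of $e_t=1$ given the shocks is nondecreasing in each shock. A *posted off-switch* is a schedule of payments that depends only on the exit date, which the agent chooses.

**Proposition 1.** *Every posted off-switch induces a monotone mechanism. For fixed $\theta\in(0,1)$, the infimum of the adverse share over monotone IC mechanisms with $\mathbb E\tau\ge\theta T$ tends to $1/2$ as $T\to\infty$.*

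### 6.2. The Logarithmic Law

Let $B_T(\theta)$ be the least adverse share over *all* IC mechanisms with $\mathbb E\tau\ge\theta T$.

**Theorem 2.** *In the setting of this section,*
$$\lim_{\theta\to0}\ \log(1/\theta)\,\liminf_{T\to\infty}B_T(\theta)\;=\;\lim_{\theta\to0}\ \log(1/\theta)\,\limsup_{T\to\infty}B_T(\theta)\;=\;2\pi .$$

The principal can therefore place almost all of the expected tenure in the states where the agent values it least. The price is that expected tenure must be an exponentially small fraction of the horizon: an adverse share $\epsilon$ requires $\theta\approx e^{-2\pi/\epsilon}$. The constant does not depend on the law of the shocks.

A simple mechanism approaches the constant. It holds a fair lottery each time the reported state passes a new record level. The surviving agent receives a balance much larger than the square of that level. He then uses little of it before setting the next record, unless he makes a long excursion into negative states.

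**Corollary 3.** *In the same setting, let $\lambda=0$, and let $w(s)=1$ for $s\le0$ and $w(s)=-K$ for $s>0$, with $K>1$. The surplus of monotone mechanisms is bounded above uniformly in $T$. In contrast, $\liminf_T\mathrm{OPT}/T>0$. As $K\to\infty$, both $\liminf_T\mathrm{OPT}/T$ and $\limsup_T\mathrm{OPT}/T$ equal $e^{-(2\pi+o(1))K}$.*

## 7. Further Characterizations

### 7.1. Multiplicative Shocks

**Proposition 2.** *Replace (1) by $s_{t+1}=s_t\omega_{t+1}$, with independent shocks and with $S_1$ and all $\Omega_t$ compact intervals in $(0,\infty)$. Put $S_{t+1}=S_t\Omega_{t+1}$ and $\omega_{T+1}=1$. Suppose that $w_t(s,a)/s$ satisfies Condition 1. Then Theorem 1 holds with $\gamma_t=\mathbb E\omega_{t+1}$, with $H_t(s,q')=\mathbb EJ_{t+1}(s\omega_{t+1},q')$, and with no payment in step 3 of Definition 1.*

This covers the subscription model $w(s)=s-c(s)$ for every convex cost $c$ with $c(0)=0$, although $w$ itself need not be monotone.

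### 7.2. Strict Incentives

Account mechanisms leave the agent indifferent. With finitely many actions, the optimal surplus does not depend on how he breaks ties.

**Proposition 3.** *In the setting of Theorem 1, let $\lambda=0$ and let $A$ be finite with $\max A>0$. For every $\varepsilon>0$ there is a protocol in which every optimal strategy is almost surely truthful and yields surplus at least $\mathrm{OPT}-\varepsilon$.*

### 7.3. Many Agents

Consider $n$ agents with independent states. Each is described as in Section 2 and satisfies Condition 1. In period $t$ the principal also bears a congestion cost $n\,c_t(\frac1n\sum_ia_{i,t})$, where $0\le c_t''\le M$.

**Proposition 4.** *Take any Bayesian IC mechanism, with any disclosure policy, and any $\varepsilon>0$. There are $n$ independently run mechanisms, each a lottery over finitely many account mechanisms, whose total surplus falls short of it by at most $MT/8+\varepsilon$.*

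This bound on the total loss does not depend on $n$.

## 8. Discussions

Under opposed interests, the quantity that is pooled across shocks is exposure. With one period and a binary decision, exposure is the whole allocation. With several periods and a persistent state, it is a single linear statistic of the allocation, and everything else can respond to the agent's information. A posted off-switch cannot use this freedom, which requires reports before exit and, in our solution, random termination.

The proof uses the linear structure twice. It gives the monotonicity in Lemma 1, and it makes all fair lotteries equally attractive in every state. We do not treat general Markov kernels, transitions that depend on actions, or risk-averse agents. With additive shocks, we also leave open the case of a surplus that first rises and then falls in the state.

## Appendix A. Proofs of Lemmas 1 and 2

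**Lemma 1.** The agent can always run his strategy on a fictitious initial state and fictitious shocks.

(i) An agent with initial state $s$ who uses $s'$ and the true shocks obtains $V(s')+(s-s')Q_1(s')$. This is at most $V(s)$. Hence $V$ is convex with the bounded subgradient $Q_1$, which gives (i).

(ii) Let $E$ be the event $(\omega_t-\omega_t')(Q_t-Q_t')<0$. In period $t$ the agent draws $\omega_t'$ privately. He uses $\hat\omega_t=\omega'_t$ on $E$ and $\hat\omega_t=\omega_t$ otherwise. In all other periods he uses the true shocks.

Given the past, $E$ is invariant under exchanging $\omega_t$ and $\omega_t'$. So the fictitious path has the law of the true path, and it is independent of $U$. The expected payoff computed at the fictitious states is therefore $V(s_1)$.

For $k\ge t$, the true state exceeds the fictitious one by $\gamma_t\cdots\gamma_{k-1}(\omega_t-\hat\omega_t)$. The gain from the deviation is thus
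$$\mathbb E\big[\mathbf 1_E(\omega_t-\omega_t')Q_t'\big]=-\tfrac12\,\mathbb E\big[\mathbf 1_E(\omega_t-\omega_t')(Q_t-Q_t')\big],$$
where the equality uses the same exchange. This is positive unless $E$ is null. $\square$

**Lemma 2.** We use backward induction. Both $q_{T+1}$ and $X_{T+1}$ are zero. After a draw $d=(a,q')$, an agent who never quits has expected $X_t$ equal to $a+\gamma_tq'=b_t(d)$. His expected payoff is
$$sa-\mu_{t+1}q'+(\gamma_ts+\mu_{t+1})q'=s\,b_t(d).$$
Both formulas also hold for $d=\mathrm{exit}$. By fairness their averages are $q$ and $sq$, whatever the report. Quitting in period $t$ replaces the factor $s$ by $\underline s_t\le s$, and quitting later does not help by induction. $\square$

## Appendix B. Proof of Lemma 3

For a function $f(s,y)$ that is continuous in $y$ on a compact subset of $\mathbb R$, write $f^*(s,p)=\max_y\{f(s,y)+py\}$ for $p\in\mathbb R$. We use three facts. In each of them $s<s'$.

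*(a) If $f$ has DD, so does $f^*$.* Let $p<p'$, and let $y'$ and $y$ be maximizers at $(s',p')$ and $(s,p)$. Then
$$f^*(s',p')+f^*(s,p)=f(s',y')+f(s,y)+p'y'+py .$$
If $y'\le y$, bound $p'y'+py$ by $py'+p'y$. If $y'>y$, bound $f(s',y')+f(s,y)$ by $f(s',y)+f(s,y')$. In both cases the result is at most $f^*(s',p)+f^*(s,p')$.

*(b) If $f$ is concave and continuous in $y$ on a compact interval and $f^*$ has DD, then $f$ has DD.* By concavity, $f(s,y)=\inf_p\{f^*(s,p)-py\}$. Let $y<y'$, take any $p_1,p_2$, and put
$$L=[f^*(s',p_1)-p_1y]+[f^*(s,p_2)-p_2y'] .$$
If $p_1\ge p_2$, then
$$f(s',y')+f(s,y)\le f^*(s',p_1)-p_1y'+f^*(s,p_2)-p_2y=L-(p_1-p_2)(y'-y)\le L.$$
If $p_1<p_2$, then DD of $f^*$ gives
$$f(s',y')+f(s,y)\le f^*(s',p_2)-p_2y'+f^*(s,p_1)-p_1y\le L.$$
The infimum of $L$ over $p_1,p_2$ is $f(s',y)+f(s,y')$.

*(c) If $g(s,p)$ is nonincreasing in $s$, nondecreasing in $p$ and has DD, then $g^+$ has DD.* The increment $(x+\delta)^+-x^+$ is nondecreasing in $x$ and in $\delta\ge0$. For $p<p'$, both $x=g(s,p)$ and $\delta=g(s,p')-g(s,p)\ge0$ are nonincreasing in $s$.

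Now assume the lemma for $t+1$. Then $H_t$ is bounded, continuous in $q'$, nonincreasing in $s$, and has DD.

The graph of $J_t(s,\cdot)$ is the upper boundary of the convex hull of the compact set $\{(b_t(d),R_t(s,d)):d\in D_t\}$. So $J_t(s,\cdot)$ is concave and upper semicontinuous on $[0,\bar q_t]$, and hence continuous. It inherits boundedness and monotonicity in $s$ from $R_t$.

Next,
$$J_t^*(s,p)=\max_{d\in D_t}\{R_t(s,d)+p\,b_t(d)\}=\big(w_t^*(s,p)+H_t^*(s,\gamma_tp)\big)^+ .$$
The function in parentheses has DD by (a). It is nonincreasing in $s$. It is nondecreasing in $p$ because actions and balances are nonnegative. So $J_t^*$ has DD by (c), and $J_t$ has DD by (b).

Finally, in the weak topology the fair lotteries form a nonempty compact set whose graph in $q$ is closed. The objective in (3) is measurable in $s$ and continuous in $\nu$. Under these hypotheses the measurable maximum theorem provides a measurable maximizer (Aliprantis and Border, 2006, Theorem 18.19). $\square$

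## Appendix C. Proofs of Theorem 1 and Corollaries 1 and 2

We first record an inequality. Let $\psi(\omega,q)$ be bounded, concave in $q$, and have DD. Let $\omega,\omega'$ be i.i.d., and suppose that $(\omega-\omega')(q(\omega)-q(\omega'))\ge0$ almost surely. By DD,
$$\psi(\omega,q(\omega))+\psi(\omega',q(\omega'))\le\psi(\omega,q(\omega'))+\psi(\omega',q(\omega)).$$
Taking expectations and applying Jensen's inequality gives
$$\mathbb E\,\psi(\omega,q(\omega))\le\mathbb E\,\psi(\omega,q(\omega'))\le\mathbb E\,\psi\big(\omega,\mathbb Eq(\omega')\big). \tag{5}$$

**Theorem 1(i).** Fix an IC mechanism and $s_1$. Let $\mathbb E_t$ denote expectation given $\omega_2,\dots,\omega_t$, so that the seed is averaged out. Put
$$n_t=\mathbb E_t\,e_{t-1},\qquad Y_t=\mathbb E_t\sum_{k\ge t}e_kw_k(s_k,a_k).$$
The variable $n_t$ does not depend on $\omega_t$, and $0\le Q_t\le n_t\bar q_t$. With the convention $0/0=0$, we claim that almost surely
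$$Y_t\le n_t\,J_t(s_t,Q_t/n_t). \tag{6}$$

This is trivial for $t=T+1$. Assume it for $t+1$, and set $q'=\mathbb E_tQ_{t+1}/n_{t+1}$. Note that $n_{t+1}=\mathbb E_te_t$. By Lemmas 1(ii) and 3, we may apply (5), conditionally on the past, to $\psi(\omega,q)=J_{t+1}(\gamma_ts_t+\omega,q)$ and the function $Q_{t+1}/n_{t+1}$. This gives
$$\mathbb E_tY_{t+1}\le n_{t+1}H_t(s_t,q'),$$
which also holds trivially for $t=T$. Hence
$$Y_t\le\mathbb E_t\big[e_t\big(w_t(s_t,a_t)+H_t(s_t,q')\big)\big]. \tag{7}$$

If $n_t=0$, both sides of (6) vanish. Otherwise define a random decision $d$, equal to exit if $e_t=0$ and to $(a_t,q')$ if $e_t=1$. Let $\nu$ be its law given $\omega_2,\dots,\omega_t$ and $e_{t-1}=1$. Then
$$n_t\int b_t\,d\nu=\mathbb E_ta_t+\gamma_tn_{t+1}q'=Q_t,$$
so $\nu$ is fair at $Q_t/n_t$. The right side of (7) equals $n_t\int R_t(s_t,\cdot)\,d\nu$, which proves (6).

At $t=1$ we have $n_1=1$, so (6) is the asserted bound. For the account mechanism with lotteries $\nu^*$, backward induction shows that the expected surplus from $(s_t,q_t)$ is $J_t(s_t,q_t)$. Lemma 2 gives $Q_1=q_1$, so equality holds.

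**Theorem 1(ii).** By Lemma 1(i) and $V(\underline s_1)\ge0$,
$$\mathbb EV(s_1)\ge\int_{S_1}(1-F(s))Q_1(s)\,ds .$$
Since $Q_1$ is nondecreasing, part (i) shows that (4) bounds (2) from above. The maximum in (4) exists by Helly's selection theorem, continuity of $J_1$ in $q$, and bounded convergence.

By Lemma 2, an agent with initial state $s$ values a balance $q$ at $sq$. Choosing the offer intended for $s'$ gives him
$$(s-s')q^*(s')+\int_{\underline s_1}^{s'}q^*\le\int_{\underline s_1}^{s}q^*,$$
with equality at $s'=s$. So the proposed mechanism is IC, has $V\ge0$, and attains (4).

**Theorem 1(iii).** Apply (5) to $\psi=J_1$, with $s_1$ in place of $\omega$. $\square$

**Corollary 1.** Fix $s_1$ and let
$$w_t^\varepsilon(s,a)=w_t(s,a)+\varepsilon\big(s-\mathbb E[s_t\mid s_1]\big)a .$$
Both $w$ and $w^\varepsilon$ satisfy Condition 1. By (1),
$$\sum_t\big(s_t-\mathbb E[s_t\mid s_1]\big)a_t=\sum_{t\ge2}(\omega_t-\mu_t)X_t .$$
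So the $w^\varepsilon$-surplus of a mechanism is $Y(s_1)+\varepsilon I(s_1)$, where
$$I(s_1)=\sum_{t\ge2}\mathbb E[(\omega_t-\mu_t)Q_t]=\tfrac12\sum_{t\ge2}\mathbb E[(\omega_t-\omega_t')(Q_t-Q_t')].$$

Account mechanisms have $I=0$, because $q_t$ is set before $\omega_t$ is drawn. By Theorem 1(i), $J_1(s_1,\cdot)$ is therefore the same for $w$ and $w^\varepsilon$. Applying the bound to $w^\varepsilon$ gives $Y(s_1)\le J_1(s_1,Q_1(s_1))-\varepsilon I(s_1)$. An optimal mechanism thus has $\mathbb EI(s_1)=0$, and Lemma 1(ii) gives the claim. $\square$

**Corollary 2.** The function $R_t[s,\cdot]$ is concave. It lies below the line $b\mapsto bR_t[s,\ell]/\ell$ and touches it at $\ell=\ell_t(s)$. Consider the function equal to this line on $[0,\ell]$ and to $R_t[s,\cdot]$ on $[\ell,\bar q_t]$. It is concave, it dominates the value of every decision, and the stated lotteries attain it. So it is $J_t(s,\cdot)$.

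For the second part, let $g_k(s)=\mathbb E[w(s_k)\mid s_t=s]$ for $k\ge t$.

If $w$ is concave, then $g_k(s)$ is nonincreasing in $k$. By induction, $J_t(s,\cdot)$ has the slopes $g_t(s),\dots,g_T(s)$ on consecutive unit intervals, and $\ell_t=1$ is a maximizer.

If $w$ is convex, then $g_k(s)$ is nondecreasing in $k$. By induction, $J_t(s,\cdot)$ is linear with slope equal to the average of these numbers, and $\ell_t=\bar q_t$ is a maximizer.

In both cases $\ell_t$ does not depend on $s$. $\square$

## Appendix D. Proof of Proposition 1

Under a posted off-switch, the value of staying in period $t$ is strictly increasing in $s_t$, and the value of leaving is constant. So the agent stays above a cutoff and leaves below it. Two coordinatewise ordered shock paths that reach the same state at $t$ coincide up to $t$. Hence the mechanism is monotone however ties are broken.

Harris (1960) showed that bounded nondecreasing functions of independent variables are nonnegatively correlated. For a monotone mechanism this gives
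$$\mathbb P(e_t=1,\ s_t>0)\ge\mathbb P(e_t=1)\,\mathbb P(s_t>0). \tag{8}$$
By the central limit theorem, $\mathbb P(s_t>0)\to1/2$. Summing (8) and using $\mathbb E\tau\ge\theta T$ gives the lower bound. Keeping the agent until $T$ attains it in the limit. $\square$

## Appendix E. Proofs of Theorem 2 and Corollary 3

Rescale the shocks to have variance one. Let $C_t=-J_t$, where $J_t$ is computed for $w(s)=-\mathbf 1\{s>0\}$. Here $Q_1=\mathbb E\tau$. By Theorem 1(i), $C_1(0,m)$ is the least expected number of adverse periods among IC mechanisms with $\mathbb E\tau=m$. It is convex in $m$ and vanishes at $0$, so
$$B_T(\theta)=\frac{C_1(0,\theta T)}{\theta T}. \tag{9}$$

Let $W$ be a standard Brownian motion and $\zeta_d$ the first time it exceeds $d\ge0$. Put $\kappa=\sqrt{8/\pi}$, so that $16/\kappa^2=2\pi$. If $\varphi_t$ is the density of $W_t$, the reflection principle gives
$$\mathbb P(\zeta_d>t)=\int_{-d}^d\varphi_t(y)\,dy\le d\sqrt{2/(\pi t)}. \tag{10}$$
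The integral of the right side over $t\in[0,m]$ is $\kappa d\sqrt m$. Since $\int_0^\infty(\varphi_t(0)-\varphi_t(y))\,dt=|y|$, it follows that
$$\mathbb E\min\{\zeta_d,m\}\ge\kappa d\sqrt m-d^2. \tag{11}$$

### E.1. Upper Bound

**Parameters.** Fix $\eta\in(0,1)$ and an integer $N\ge2$. Put $u_N=1$ and $r_j=r_0(1+\eta)^j$ for $0\le j\le N$. For $0\le j<N$ define
$$u_j=u_{j+1}-\frac{\eta\,u_{j+1}^2}{\pi(1+\eta)},\qquad z_j=\frac{\kappa\,u_{j+1}}{4(1+\eta)},\qquad m_j=\frac{r_j^2}{z_j^2}.$$
Choose $r_0>0$ so that $\sum_{j<N}m_j=1/2$.

We have $0<u_j\le1$ and $1/u_j\ge1/u_{j+1}+\eta/(\pi(1+\eta))$. Therefore
$$u_j\le\frac{\pi(1+\eta)}{\eta(N-j)}. \tag{12}$$
Also $m_{j+1}/m_j=(1+\eta-\eta u_{j+2}/\pi)^2$ lies between $(1+\eta/2)^2$ and $(1+\eta)^2$. So the $m_j$ increase geometrically, and $m_0\ge c_\eta e^{-2\eta N}$ for a constant $c_\eta>0$ that depends only on $\eta$.

**A Brownian account.** Start with balance $m_0$. The balance falls at unit speed, and the agent exits when it reaches zero. For $1\le j<N$, hold a fair lottery at time $\zeta_{r_j}$ that either raises the balance to $m_j$ or ends the relationship. Total tenure is at most $1/2$.

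For $1\le j<N$, let $m_jv_j$ be the expected remaining tenure in positive states, starting from level $r_j$ with balance $m_j$. After level $r_N$ is reached, this quantity is at most the remaining balance, so we set $v_N=1$.

By Itô's formula for $(W^+)^2$, the expected time spent in positive states between $\zeta_{r_j}$ and $\zeta_{r_{j+1}}$ is $r_{j+1}^2-r_j^2$. Since the lotteries are fair,
$$m_jv_j\le r_{j+1}^2-r_j^2+v_{j+1}\,\mathbb E(m_j-\zeta_{\eta r_j})^+ .$$
If $v_{j+1}\le u_{j+1}$, then (11) yields
$$v_j\le(2\eta+\eta^2)z_j^2+u_{j+1}\big(1-\kappa\eta z_j+\eta^2z_j^2\big)\le u_{j+1}-\kappa\eta z_ju_{j+1}+2\eta(1+\eta)z_j^2=u_j .$$

The initial stage starts at $0$ rather than at $r_0$. This adds $r_0^2=z_0^2m_0$ to the occupation term and only lengthens the passage time. By (12), the adverse share is therefore at most
$$u_0+z_0^2\le\frac{\pi(1+\eta)}{\eta N}+O_\eta(N^{-2}). \tag{13}$$

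**The random walk.** Run the same rule on the reported states, with levels $r_j\sqrt T$ and balances $\lceil m_jT\rceil$. For large $T$ these balances sum to at most $T$, so the balance never exceeds the number of remaining periods. This is an account mechanism. By Lemma 2 it is IC and has $\mathbb E\tau=\lceil m_0T\rceil$.

Write $\sigma_0=0$, $\sigma_j=\zeta_{r_j}$ for $1\le j<N$, and $\sigma_N=\infty$. After averaging over the lotteries, the Brownian adverse tenure is
$$\sum_{j<N}\ \prod_{i<j}\frac{(m_i-\sigma_{i+1}+\sigma_i)^+}{m_{i+1}}\ \int_{\sigma_j}^{\min\{\sigma_{j+1},\,\sigma_j+m_j\}}\mathbf 1\{W_t>0\}\,dt .$$
This is a bounded functional of the path on $[0,1]$. It is continuous at almost every Brownian path, because the passage times are, and because the zero set of the path is Lebesgue null.

The adverse tenure of the walk, divided by $T$, is the same functional of the rescaled walk up to a rounding error $o(1)$. By Donsker's theorem, its adverse share converges to the Brownian one.

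For small $\theta$, take the largest $N$ with $c_\eta e^{-2\eta N}\ge\theta$. Then $m_0\ge\theta$ and $N=\log(1/\theta)/(2\eta)+O_\eta(1)$. By (13),
$$\limsup_{\theta\to0}\ \log(1/\theta)\limsup_{T\to\infty}B_T(\theta)\le2\pi(1+\eta).$$
Now let $\eta\to0$.

### E.2. Lower Bound

We construct a function that is convex in the balance and lies below every $C_t$.

**Step 1: the function $\Phi$.** Fix $0<c<2\pi$. Since $c^2\kappa^2<16c$, we can choose $\alpha\in(0,1)$ and $\beta>c\kappa$ with $\beta^2<16\alpha c$. For $0<q<1$ write $L=\log(1/q)$ and
$$f(q)=\frac{cq}{L},\qquad g(q)=\frac{\beta\sqrt q}{L},$$
with $f(0)=g(0)=0$. Then
$$f'=\frac cL\Big(1+\frac1L\Big),\qquad f''=\frac{c}{qL^2}\Big(1+\frac2L\Big),$$
$$g'=\frac{\beta}{2\sqrt q\,L}\Big(1+\frac2L\Big),\qquad g''=-\frac{\beta}{4q^{3/2}L}\Big(1-\frac8{L^2}\Big).$$
Choose $q_0$ so small that $L_0=\log(1/q_0)$ satisfies
$$L_0>3,\qquad c\kappa\Big(1+\frac1{L_0}\Big)\le\beta,\qquad \frac{c+\beta}{L_0}\le\alpha,\qquad f'(q_0)+2\sqrt{q_0}\,g'(q_0)\le1-\alpha. \tag{14}$$

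On $(0,q_0]$, the function
$$\xi(q)=-\frac{f''(q)}{g''(q)}=\frac{4c}{\beta}\cdot\frac{\sqrt q}{L}\cdot\frac{1+2/L}{1-8/L^2}$$
is smooth, has positive derivative, and tends to $0$ at $0$. Let $p(x)$ be its inverse for $0<x\le\xi(q_0)$, and put $p(x)=q_0$ for larger $x$.

Let $\Psi(x,q)=f(q)+xg(q)-\alpha x^2$. On $\mathbb R\times[0,q_0]$ define
$$\Phi(x,q)=\begin{cases}\mathbb E\,f\big((q-\zeta_{|x|})^+\big), & x\le0,\\[2pt] \Psi(x,q), & x>0,\ q\ge p(x),\\[2pt] \Psi(x,p(x))+(q-p(x))\,\Psi_q(x,p(x)), & x>0,\ q<p(x).\end{cases}$$

**Step 2: four properties of $\Phi$.**

*(P1) $\Phi$ is convex, nondecreasing and $C^1$ in $q$, and $\Phi_q\le1-\alpha$ for $x\le2\sqrt{q_0}$.*

For $x\le0$, the first claims hold because $f$ is convex and increasing with $f(0)=f'(0)=0$. For $x>0$ and $q>p(x)$ we have $x<\xi(q)$, so $\Psi_{qq}=f''+xg''>0$. Below $p(x)$, $\Phi$ is the tangent line, whose slope is positive. In all cases $\Phi_q\le f'(q_0)+x^+g'(q_0)$, and (14) gives the bound.

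*(P2) $\Phi(x,0)\le0$ for all $x$.*

For $x\le0$ the value is zero. For $x>0$, with $p=p(x)$ and $L=\log(1/p)$,
$$\Phi(x,0)=-\frac{cp}{L^2}+x\,\frac{\beta\sqrt p}{2L}\Big(1-\frac2L\Big)-\alpha x^2\le\frac p{L^2}\Big(\frac{\beta^2}{16\alpha}-c\Big)<0 .$$

*(P3) $\Phi(x,q)\le0$ for $x\ge\sqrt{q_0}$.*

For such $x$, (14) gives $\Phi(x,q_0)=\Psi(x,q_0)\le x^2\big((c+\beta)/L_0-\alpha\big)\le0$. Now use (P2) and convexity in $q$.

*(P4) For each $q\in(0,q_0]$, as distributions in $x$ on $(-\infty,2\sqrt{q_0})$,*
$$\Phi_q\le\mathbf 1\{x>0\}+\tfrac12\Phi_{xx}.$$

On $x<0$, $\Phi$ is the convolution of $f$ with the first-passage density, which solves the heat equation. So $\Phi_q=\frac12\Phi_{xx}$ there.

On $x>0$, the $x$-derivative of $\Phi+\alpha x^2$ equals $g(q)$ for $x\le\xi(q)$. For larger $x$ it equals $g(p)+(q-p)g'(p)$ with $p=p(x)$. No term in $p'(x)$ appears, because either $\Psi_{qq}(x,p(x))=0$ or $p$ is locally constant. This expression equals $g(q)$ at $p=q$, and its derivative in $p$ is $(q-p)g''(p)\ge0$ for $p\ge q$. So $\Phi+\alpha x^2$ is convex on $x>0$. Hence $1+\frac12\Phi_{xx}\ge1-\alpha\ge\Phi_q$ on $(0,2\sqrt{q_0})$.

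It remains to check $x=0$, where $\Phi(\cdot,q)$ is continuous with value $f(q)$. For $x<0$, (10) and (14) give
$$f(q)-\Phi(x,q)=\int_0^qf'(q-t)\,\mathbb P(\zeta_{|x|}>t)\,dt\le|x|\,\kappa\sqrt q\,f'(q)\le|x|\,g(q).$$
So the left derivative at $0$ is at most the right derivative $g(q)$. The mass of $\Phi_{xx}$ at $0$ is therefore nonnegative, which proves (P4).

**Step 3: passage to the walk.** Let $0<\varepsilon<\sqrt{q_0}$, and let $\chi$ be a smooth probability density supported in $[0,\varepsilon]$. Put
$$\Phi^\varepsilon(x,q)=\int\Phi(x-y,q)\,\chi(y)\,dy .$$
Then $\Phi^\varepsilon$ is convex in $q$, satisfies (P2), and is nonpositive for $x\ge2\sqrt{q_0}$. It satisfies (P4) pointwise for $x<2\sqrt{q_0}$, because $\mathbf 1\{x-y>0\}\le\mathbf 1\{x>0\}$ for $y\ge0$.

On $x\le3\sqrt{q_0}$, $\Phi$ is bounded and uniformly Lipschitz in $q$. On that region, therefore, $\Phi^\varepsilon_{xxx}$ is bounded and $\Phi_{xx}^\varepsilon$ is uniformly Lipschitz in $q$.

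Let $h=q_0/T$ with $T$ large. For $x<2\sqrt{q_0}$ and $0\le q\le q_0-h$, convexity and (P4) give
$$\Phi^\varepsilon(x,q+h)-\Phi^\varepsilon(x,q)\le h\,\Phi^\varepsilon_q(x,q+h)\le h\mathbf 1\{x>0\}+\tfrac h2\Phi_{xx}^\varepsilon(x,q+h).$$
The shocks are bounded and centered, with variance one. Taylor's formula thus gives a constant $K_0$, independent of $T$, $x$ and $q$, such that
$$\Phi^\varepsilon(x,q+h)\le h\big(\mathbf 1\{x>0\}+K_0\sqrt h\big)+\mathbb E\,\Phi^\varepsilon(x+\sqrt h\,\omega,q).$$
This remains true when $\Phi^\varepsilon$ is replaced by its positive part on both sides. It then holds for all $x$, since the left side vanishes for $x\ge2\sqrt{q_0}$.

For $m\in[0,T]$ define
$$Z(s,m)=h^{-1}\big(\Phi^\varepsilon(\sqrt h\,s,hm)\big)^+-K_0\sqrt h\,m .$$
Then $Z$ is convex in $m$, $Z(s,0)=0$, and for $m\le T-1$,
$$Z(s,m+1)\le\mathbf 1\{s>0\}+\mathbb E\,Z(s+\omega,m).$$

We claim that $C_t\ge Z$ for all $t$. This holds at $T+1$, where the only balance is zero. If it holds at $t+1$, then every decision $d\in D_t$ costs at least $Z(s,b_t(d))$. By Jensen's inequality, every lottery that is fair at $m$ costs at least $Z(s,m)$. This proves the claim.

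By (9),
$$B_T(\theta)\ge\frac{\Phi^\varepsilon(0,\theta q_0)}{\theta q_0}-K_0\sqrt h .$$
Letting $T\to\infty$ and then $\varepsilon\to0$ yields
$$\liminf_{T\to\infty}B_T(\theta)\ge\frac{f(\theta q_0)}{\theta q_0}=\frac{c}{\log(1/\theta)+L_0}.$$
Since $c<2\pi$ was arbitrary, Theorem 2 follows. $\square$

### E.3. Proof of Corollary 3

By (8), a monotone mechanism has surplus at most $\sum_{t\ge1}(\mathbb Ew(s_t))^+$. This sum is finite, because $\mathbb Ew(s_t)\to(1-K)/2<0$.

By (9),
$$\mathrm{OPT}/T=\sup_{0<\theta\le1}\ \theta\big(1-(K+1)B_T(\theta)\big).$$
Theorem 2 shows that a small fixed $\theta$ keeps the expression bounded away from zero for large $T$.

Now fix $\delta\in(0,2\pi)$, put $\theta_\pm=e^{-(2\pi\pm\delta)(K+1)}$, and take first $K$ and then $T$ large. At $\theta_+$, the factor in parentheses is at least a positive constant that depends only on $\delta$. At $\theta_-$ it is negative. It is then also negative for all $\theta\ge\theta_-$, since $B_T$ is nondecreasing. So $\mathrm{OPT}/T$ lies between a constant multiple of $\theta_+$ and $\theta_-$. $\square$

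## Appendix F. Proofs of Propositions 2–4

**Proposition 2.** Redefine $X_t=\sum_{k\ge t}\omega_{t+1}\cdots\omega_k\,a_k$. Replacing $\omega_t$ by $\hat\omega_t$ now makes the true reward exceed the fictitious one by $s_{t-1}(\omega_t-\hat\omega_t)X_t$. Replacing the initial state $s$ by $s'$ makes the difference $(s-s')X_1$. Since $s_{t-1}>0$, the proof of Lemma 1 goes through. Lemma 2 holds because $sa+\mathbb E[s\omega_{t+1}]q'=s\,b_t(a,q')$.

Let $\tilde{\mathbb E}$ be expectation under the equivalent law of $\omega_{t+1}$ with density $\omega_{t+1}/\gamma_t$, and put $\tilde J_t=J_t/s$. Then $\tilde J_t$ satisfies (3) with flow surplus $w_t/s$ and continuation value
$$H_t(s,q')/s=\gamma_t\,\tilde{\mathbb E}\,\tilde J_{t+1}(s\omega_{t+1},q').$$
The proof of Lemma 3 therefore applies to $\tilde J_t$.

In the proof of (6), take $q'=\tilde{\mathbb E}_tQ_{t+1}/n_{t+1}$ and apply (5) to $\tilde J_{t+1}$ under $\tilde{\mathbb E}$. This again gives $\mathbb E_tY_{t+1}\le n_{t+1}H_t(s_t,q')$. The relations $Q_t\le n_t\bar q_t$ and $Q_t=\mathbb E_ta_t+\gamma_tn_{t+1}q'$ still hold. The rest of the proof is unchanged. $\square$

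**Proposition 3.** We first build an auxiliary protocol from the random-price method of Becker et al. (1964). Let $\hat a>0$ be the average of the elements of $A$. Put $\hat V_{T+1}=0$ and
$$G_t(s)=\hat as+\mathbb E\hat V_{t+1}(\gamma_ts+\omega_{t+1}),\qquad \hat V_t(s)=\mathbb E\big(G_t(s)-p_t\big)^+ .$$
Here the prices $p_t$ are independent and uniform on $[\min G_t-1,\max G_t+1]$. Each $G_t$ is strictly increasing.

After a report $r$, the agent stays if and only if $p_t\le G_t(r)$. If he stays, he owes $p_t$ and receives a uniformly random action. The payoff of any reporting strategy is
$$\hat V_1(s_1)-\sum_tk_t\,\mathbb E\big[e_{t-1}\big(G_t(s_t)-G_t(r_t)\big)^2\big]$$
for constants $k_t>0$, where $r_t$ is the period-$t$ report.

Now let the principal secretly run this protocol with a small probability $\delta>0$, and the optimal account mechanism with constant initial balance otherwise. The agent sees only his actions and whether he is still participating. Payments are settled when the relationship ends. A large constant fee deters quitting, and a constant subsidy ensures $V\ge0$.

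By Lemma 2, all reporting strategies earn the same in the account branch. An optimal strategy must therefore be almost surely truthful in the auxiliary branch. In that branch, each of the finitely many action histories has positive probability, given the states and the agent's own randomization. So the strategy is almost surely truthful after every action history, and hence in both branches. The surplus loss is $O(\delta)$. $\square$

**Proposition 4.** Fix the mechanism and an agent $i$, and include the other agents' states and randomization in the seed. This gives a single-agent IC mechanism. Let $z_i\in\mathbb R^{1+T}$ list its expected surplus, excluding congestion, and its expected actions $\mathbb Ea_{i,t}$. Let $\mathcal K_i$ be the closed convex hull of the corresponding vectors of account mechanisms with a constant initial balance. This set is compact.

For $y_0\ge0$ and real $y_1,\dots,y_T$, the flow surplus $y_0w_{i,t}(s,a)+y_ta$ satisfies Condition 1. By Theorem 1(iii), $y\cdot z_i\le\max_{z\in\mathcal K_i}y\cdot z$. The separating hyperplane theorem then gives a point of $\mathcal K_i$ with the same expected actions as $z_i$ and at least the same surplus.

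Approximate these points by finite lotteries over account mechanisms, and run them independently. The average action $\bar a_t$ then has variance at most $1/(4n)$, so
$$n\,\mathbb Ec_t(\bar a_t)\le n\,c_t(\mathbb E\bar a_t)+M/8 .$$
In the original mechanism, Jensen's inequality gives $n\,\mathbb Ec_t(\bar a_t)\ge n\,c_t(\mathbb E\bar a_t)$. The two means $\mathbb E\bar a_t$ can be made arbitrarily close. Summing over $t$ completes the proof. $\square$
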